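# A Short Proof of the Sample Complexity of Influence Function Learning, with a Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

How many cascades does maximum likelihood need in order to learn the influence function of a network with $d$ nodes? The main theorem of Du, Liang, Balcan and Song (2014) asserts that $\tilde O(C^2d^3/\epsilon^3)$ cascades give mean squared error $\epsilon$, where $C$ measures the quality of the random features. We show that this is false as printed, so it cannot be proved at that strength. We then give a one-page, elementary proof that their estimator reaches the same conclusion with $\tilde O(d^4/\epsilon^2)$ cascades and fewer features. This recovers the printed sample bound when $\epsilon\le C^2/d$, and for larger $\epsilon$ no learner can improve on it beyond logarithmic factors. One binomial identity controls both the approximation error and the estimation error.

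## 1. Introduction

The influence of a set of nodes is the expected size of the cascade that it starts. Du et al. (2014) proposed an algorithm, INFLULEARNER, that learns this function without fitting a diffusion model. For each node, it fits a mixture of $K$ random basis functions, truncated at a level $\lambda$, to $m$ cascades by maximum likelihood. Their Theorem 3 asserts that the sum of the fitted functions has mean squared error at most $\epsilon$ when

$$\lambda=\tilde O(\epsilon/d),\qquad K=\tilde O(C^2d^2/\epsilon^2),\qquad m=\tilde O(C^2d^3/\epsilon^3).\tag{1}$$

Their proof invokes a general theorem of Birgé & Massart (1998). Applying it requires coverings in two metrics at once, a two-sided comparison between weights and densities, and a conditioning parameter $\Lambda$. The proof also has a gap. Its last step uses $(\sum_{j=1}^d a_j)^2\le 2\sum_j a_j^2$, where the correct factor is $d$. We show that this gap cannot be repaired, and we prove the corrected theorem from first principles.

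**Short proof.** We use one sampling lemma twice. Sampling from the true function shows that the features approximate it. Sampling from the fitted function reduces the likelihood analysis to a finite set. The complete argument is in Appendices A and B. It quotes only the inequalities of Jensen, Markov and Cauchy–Schwarz.

**Stronger guarantee for each node.** Squared error $\alpha$ at each node requires only $\tilde O(C/\alpha)$ features and $\tilde O(1/\alpha^2)$ cascades. The original argument needs $\tilde O(C^2/\alpha^2)$ and $\tilde O(C^2/\alpha^3)$, and also depends on $\Lambda$.

**Necessary corrections.** Our guarantee for the total influence differs from the original in two ways. It uses more cascades when $\epsilon>C^2/d$, and it uses a smaller truncation level. We prove that both changes are forced. These counterexamples are independent of the short proof.

## 2. Influence Function and Learning Algorithm

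We keep the setting of Du et al. (2014). Let $\mathcal V$ be a set of $d$ nodes. A diffusion model is a distribution $p_{\boldsymbol R}$ over reachability matrices, where $\boldsymbol R_{sj}=1$ if $s$ reaches $j$ in a random graph and $\boldsymbol R_{sj}=0$ otherwise. The independent cascade and linear threshold models (Kempe et al., 2003) are examples.

Let $p_j$ be the law of column $j$, let $\chi_{\mathcal S}$ be the indicator vector of $\mathcal S\subseteq\mathcal V$, and let $\phi(u)=\min\{u,1\}$. The probability that $\mathcal S$ influences $j$, and the influence function, are

$$f_j(\mathcal S)=\mathbb E_{r\sim p_j}\,\phi(\chi_{\mathcal S}^\top r),\qquad \sigma=\sum_{j=1}^d f_j .$$

The data $\mathcal D^m$ consist of $m$ independent cascades. Cascade $i$ draws a source set $\mathcal S_i\sim p_\chi$ and an independent hidden matrix $\boldsymbol R$. It reveals $\mathcal S_i$ and the labels $y_{ij}=\phi(\chi_{\mathcal S_i}^\top\boldsymbol R_{:j})$. We write $\|g\|^2=\mathbb E_{\mathcal S\sim p_\chi}\,g(\mathcal S)^2$.

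For each node $j$, the learner draws features $r_1,\dots,r_K$ i.i.d. from a distribution $q_j$, independently of the data. Here $C$ is any number with $p_j\le Cq_j$ for all $j$. The hypothesis class is

$$\mathcal F_j=\Big\{\mathcal S\mapsto\lambda+(1-2\lambda)\sum_{k=1}^K w_k\,\phi(\chi_{\mathcal S}^\top r_k)\ :\ w_k\ge0,\ \sum_k w_k=1\Big\},\qquad 0<\lambda\le\tfrac14 .$$

We view each $g:2^{\mathcal V}\to[0,1]$ as a conditional likelihood by setting $g(\mathcal S,1)=g(\mathcal S)$ and $g(\mathcal S,0)=1-g(\mathcal S)$. The estimate $\widehat f_j$ maximizes $\sum_i\log g(\mathcal S_i,y_{ij})$ over $g\in\mathcal F_j$, and the output is $\widehat\sigma=\sum_j\widehat f_j$.

As in the original analysis, the maximization may be approximate. Our upper bounds allow any additive optimization error up to $\lambda m$, which exceeds the constant tolerance used there. They also hold verbatim under the constraint $\sum_kw_k\le1$ used in the original appendix. A gradient step over all nodes still costs $O(dmK)$. We do not study the number of steps.

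## 3. Random Basis Function Approximation

Throughout Sections 3 and 4, let $n=\lceil1/\lambda\rceil$, so that $n\le 5/(4\lambda)$. The *smoothed average* of Boolean functions $b_1,\dots,b_n:2^{\mathcal V}\to\{0,1\}$ is

$$G=\lambda+\frac{1-2\lambda}{n}\sum_{t=1}^n b_t .$$

Replacing a mixture by an average of sampled components is Maurey's method (Pisier, 1981), which also underlies random features (Rahimi & Recht, 2008). With our choice of $n$, the truncation acts like Laplace's add-one rule. The standard calculation for that rule then bounds the loss in log-likelihood at every observation.

**Lemma 1.** *Let $g=\mathbb E\,b$ for a random Boolean function $b$, and let $G$ be the smoothed average of $n$ independent copies of $b$. Then $|\mathbb E\,G-g|\le\lambda$ everywhere, and*

$$\mathbb E\log\frac{g(z)}{G(z)}\le3\lambda\qquad\text{for every } z=(\mathcal S,y)\text{ with }g(z)>0 .$$

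For $g\in\mathcal F_j$, let $\mathrm{KL}(f_j,g)=\mathbb E_z\log\big(f_j(z)/g(z)\big)\ge0$, where $z$ has the law of $(\mathcal S_1,y_{1j})$. Rejection sampling turns draws from $q_j$ into draws from $p_j$, so Lemma 1 applied to $f_j$ yields a good hypothesis.

**Lemma 2.** *Let $\delta\in(0,1)$ and $K\ge\frac{5C}{\lambda}\lceil\log_2\frac d\delta\rceil$. With probability at least $1-\delta$ over the features, each $\mathcal F_j$ contains a function $g_j^*$ with $\mathrm{KL}(f_j,g_j^*)\le12\lambda$.*

## 4. Sample Complexity of MLE

For a finite class, a short Hellinger affinity calculation bounds the risk of maximum likelihood (Barron & Cover, 1991; see also Compton et al., 2026, Lemma 3). Li & Barron (1999) combined such bounds with sparse approximations of mixtures. Barron et al. (2008) extended them to continuous classes by sampling terms from a dictionary. We follow this strategy and reprove what we need.

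Bounds of order $m^{-1/2}$ for general mixtures (Rakhlin et al., 2005; Dalalyan & Sebbar, 2017) have constants that grow with the ratio between densities, which here is about $1/\lambda$. Applying Lemma 1 to $\widehat f_j$ avoids this loss.

**Lemma 3.** *Fix the features. For every $g^*\in\mathcal F_j$,*

$$\mathbb E_{\mathcal D^m}\|\widehat f_j-f_j\|^2\le \mathrm{KL}(f_j,g^*)+6\lambda+\frac{2n\log(K+2)}{m}.$$

Lemmas 2 and 3 give the main result.

**Theorem 4.** *Let $\lambda\in(0,\frac14]$, $\delta\in(0,1)$, and*

$$K\ge\frac{5C}{\lambda}\Big\lceil\log_2\frac d\delta\Big\rceil,\qquad m\ge\frac{\log(K+2)}{\lambda^2}.$$

*With probability at least $1-\delta$ over the features,*

$$\mathbb E_{\mathcal D^m}\|\widehat f_j-f_j\|^2\le21\lambda\ \text{ for all } j,\qquad\text{and}\qquad \mathbb E_{\mathcal D^m}\|\widehat\sigma-\sigma\|^2\le21d^2\lambda .$$

**Corollary 5 (corrected main theorem).** *Let $\epsilon\in(0,1)$ and $\lambda=\epsilon/(21d^2)$. Then $K=\tilde O(Cd^2/\epsilon)$ features and $m=\tilde O(d^4/\epsilon^2)$ cascades suffice to guarantee, with probability at least $1-\delta$ over the features,*

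$$\mathbb E_{\mathcal D^m}\mathbb E_{p_\chi}\Big[\Big(\sum_{j=1}^d\widehat f_j(\mathcal S)-\sigma(\mathcal S)\Big)^2\Big]\le\epsilon .$$

*These values of $\lambda$ and $K$ are always within the bounds (1). So is $m$ whenever $\epsilon\le C^2/d$.*

Theorem 4 also applies at the exact parameters of the original appendix. There $\epsilon<1/4$ and $\lambda=\epsilon/(c'd\log\frac d\epsilon)$, while $K$ is at least of order $C^2\lambda^{-2}\log\frac d\delta$ and $m$ is at least of order $(K/\lambda)\log K$. For $c'\ge42$, Theorem 4 gives error at most $\epsilon/(2d)$ at every node. This is the conclusion that the original proof reaches before its invalid last step.

The closest later result is Theorem 4 of He et al. (2016). They obtain error $\alpha$ at each node from $\tilde O(C^2/\alpha^2)$ features and $\tilde O(\alpha^{-4}\log C)$ cascades, so the logarithmic dependence of $m$ on $C$ is due to them. Their bound holds with high probability over the data and allows missing observations, which we do not treat. Its dependence on $\alpha$ is $\alpha^{-4}$, against $\alpha^{-3}$ in Du et al. and $\alpha^{-2}$ here.

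## 5. Necessity of the Corrections

The appendix version of the original theorem lets $m$ grow linearly in $\log(1/\Lambda)$, where

$$\Lambda=\min_j\ \min_{|w|_2=1}\Big\|\sum_k w_k\,\phi(\chi_{\mathcal S}^\top r_{jk})\Big\|$$

and $r_{j1},\dots,r_{jK}$ are the features of node $j$. Our lower bound keeps this factor small. It realizes the familiar $m^{-1/2}$ lower bound for convex aggregation (Tsybakov, 2003) in a network where a constant fraction of the nodes always share one label. Below, $c>0$ is a sufficiently small absolute constant.

**Theorem 6.** *Suppose $\log(2dK)\le cd$ and $1\le m\le cd^6$. There are distributions $p_\chi,q_1,\dots,q_d$ with the following property. For every estimator $\widehat\sigma$ computed from the features and $m$ cascades, there is a $p_{\boldsymbol R}$ with $p_j\le2q_j$ for all $j$ such that, with probability at least $1/14$ over the features,*

$$\mathbb E_{\mathcal D^m}\|\widehat\sigma-\sigma\|^2\ge\frac{c\,d^2}{\sqrt m}\qquad\text{and}\qquad\Lambda\ge(56dK^2)^{-2}.$$

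Take $C=2$, and fix $\epsilon$ and $\delta<1/14$. Then (1) prescribes $m=\tilde O(d^3)$, and the error is $\tilde\Omega(\sqrt d)$. This refutes both versions of the printed theorem. More generally, for $\epsilon\ge1/d$ every learner needs $\Omega(d^4/\epsilon^2)$ cascades, which matches Corollary 5 up to logarithmic factors.

For INFLULEARNER, the bounds (1) already fail in a standard diffusion model.

**Proposition 7.** *Let $1\le m\le cd^4$. For any $\lambda$ and $K$, there is a linear threshold instance with $C=2$ on which INFLULEARNER has $\mathbb E_{\mathcal D^m}\|\widehat\sigma-\sigma\|^2\ge cd^2/\sqrt m$ with probability at least $1/7$ over the features.*

Finally, more data cannot compensate for the original truncation level.

**Proposition 8.** *Let $\log(1/\lambda)\le cd$ and $n=\lceil1/\lambda\rceil$, and let the optimization error be bounded by a constant. There is an instance with $q_j=p_j$ on which, with probability at least $1-d(n+1)e^{-K/(2n)}$ over the features,*

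$$\liminf_{m\to\infty}\mathbb E_{\mathcal D^m}\|\widehat\sigma-\sigma\|^2\ge d^2\lambda/600 .$$

Thus $\lambda=O(\epsilon/d^2)$ is needed.

## 6. Conclusion

A mixture of Boolean functions can be replaced by a smoothed average of about $1/\lambda$ of them, at an expected cost of $3\lambda$ in log-likelihood per observation. This fact gives both halves of the analysis of INFLULEARNER. The resulting sample size $\tilde O(d^4/\epsilon^2)$ is within the published bound when $\epsilon\le C^2/d$, and is optimal up to logarithmic factors otherwise.

## A. Proofs for Random Basis Function Approximation

*Proof of Lemma 1.* The first claim holds because $\mathbb E\,G-g=\lambda(1-2g)$.

For the second, let $p=g(z)$ and $B=\sum_tb_t(z)$. For either value of $y$, the count $B$ is binomial with parameters $(n,p)$. Since $\lambda\ge1/n$,

$$G(z)=\lambda+(1-2\lambda)\frac Bn\ \ge\ (1-2\lambda)\frac{B+1}{n}.$$

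The identity $\frac1{k+1}\binom nk=\frac1{n+1}\binom{n+1}{k+1}$ gives

$$\mathbb E\frac1{B+1}=\frac{1-(1-p)^{n+1}}{(n+1)p}\le\frac1{np}.$$

Hence $\mathbb E[p/G(z)]\le1/(1-2\lambda)$. Now apply Jensen's inequality and the bound $-\log(1-2\lambda)\le3\lambda$, valid for $\lambda\le1/4$. □

*Proof of Lemma 2.* Fix $j$. Run through i.i.d. draws $r\sim q_j$, accepting each with probability $p_j(r)/(Cq_j(r))$. The accepted draws are i.i.d. from $p_j$, and collecting $n$ of them takes $Cn$ draws in expectation. By Lemma 1, the smoothed average $G$ of their basis functions satisfies $\mathbb E\,\mathrm{KL}(f_j,G)\le3\lambda$.

By Markov's inequality, the number of draws exceeds $4Cn$ with probability at most $1/4$, and $\mathrm{KL}(f_j,G)$ exceeds $12\lambda$ with probability at most $1/4$. So, with probability at least $1/2$, a block of $\lfloor4Cn\rfloor\le5C/\lambda$ features supports a member of $\mathcal F_j$ with divergence at most $12\lambda$.

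The $K$ features contain $\lceil\log_2(d/\delta)\rceil$ independent blocks, and all of them fail with probability at most $\delta/d$. A union bound over $j$ completes the proof. □

## B. Proofs for Sample Complexity

### B.1. Estimation for one node

*Proof of Lemma 3.* Drop the index $j$, and let

$$z_i=(\mathcal S_i,y_i),\qquad L(g)=\sum_{i=1}^m\log\frac{f(z_i)}{g(z_i)} .$$

Every member of $\mathcal F$ is a mixture of $K+2$ Boolean functions: the $K$ basis functions and the constants $0$ and $1$. Let $\mathcal G$ be the set of smoothed averages of $n$ of these, with repetition allowed. This set does not depend on the data, and $|\mathcal G|\le(K+2)^n$.

**The finite class.** For $a,b\in[0,1]$, Cauchy–Schwarz gives

$$\sqrt{ab}+\sqrt{(1-b)(1-a)}\le\sqrt{(a+1-b)(b+1-a)}=\sqrt{1-(a-b)^2}\le1-\tfrac12(a-b)^2 .$$

By independence of the cascades, each $g\in\mathcal G$ therefore satisfies

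$$\mathbb E\,e^{-L(g)/2}=\Big(\mathbb E_{\mathcal S}\sum_{y}\sqrt{f(\mathcal S,y)\,g(\mathcal S,y)}\Big)^m\le e^{-m\|g-f\|^2/2}.$$

Let $M=\max_{g\in\mathcal G}\{m\|g-f\|^2-L(g)\}$. Bounding the maximum by a sum gives $\mathbb E\,e^{M/2}\le|\mathcal G|$. By Jensen's inequality,

$$\mathbb E\,M\le2n\log(K+2).\tag{2}$$

**Sampling from the estimate.** Fix the data, and draw $G\in\mathcal G$ from the mixture $\widehat f$ as in Lemma 1. Then

$$\begin{aligned}
m\|\widehat f-f\|^2&\le m\|\mathbb E_GG-f\|^2+2\lambda m&&\text{(Lemma 1; $u^2$ is 2-Lipschitz on $[-1,1]$)}\\
&\le m\,\mathbb E_G\|G-f\|^2+2\lambda m&&\text{(Jensen)}\\
&\le M+\mathbb E_GL(G)+2\lambda m&&\text{(definition of $M$)}\\
&\le M+L(\widehat f)+5\lambda m&&\text{(Lemma 1 at each $z_i$)}\\
&\le M+L(g^*)+6\lambda m&&\text{(approximate MLE)}.
\end{aligned}$$

Take expectations over the data, and use (2) and $\mathbb E\,L(g^*)=m\,\mathrm{KL}(f,g^*)$. □

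### B.2. Estimation of the total influence

*Proof of Theorem 4 and Corollary 5.* On the event of Lemma 2, Lemma 3 bounds the error at each node by

$$12\lambda+6\lambda+2n\lambda^2\le21\lambda .$$

Cauchy–Schwarz gives $\|\widehat\sigma-\sigma\|^2\le d\sum_j\|\widehat f_j-f_j\|^2$, which proves the theorem. For the corollary, substitute $\lambda=\epsilon/(21d^2)$, and note that $d^4/\epsilon^2\le C^2d^3/\epsilon^3$ exactly when $\epsilon\le C^2/d$. □

## C. Proofs for Necessity of the Corrections

### C.1. Standard tools

We use Assouad's argument (see Yu, 1997) in the following form.

**Lemma 9.** *Let $P_\theta$, $\theta\in\{0,1\}^N$, be distributions whose Kullback–Leibler divergence is at most $2/N^2$ whenever the indices differ in one coordinate. Let $\widehat\theta\in\mathbb R^N$ be computed from $m\le N^2/4$ i.i.d. samples from $P_\theta$ and an independent variable $\omega$ whose law does not depend on $\theta$. Let $H=\#\{k:|\widehat\theta_k-\theta_k|\ge\frac12\}$. Then for some $\theta$,*

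$$\Pr\nolimits_\omega\big\{\mathbb E[H\mid\omega]\ge N/8\big\}\ge1/7 .$$

*Proof.* Take two indices that differ only in coordinate $k$. By Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, the corresponding laws of the samples and $\omega$ are within total variation $\sqrt m/N\le1/2$. The two probabilities of an error in coordinate $k$ therefore sum to at least $1/2$. Averaging over $\theta$ and summing over $k$ shows that some $\theta$ has $\mathbb E\,H\ge N/4$. Since $H\le N$, the probability $\pi$ in the statement satisfies $\pi+(1-\pi)/8\ge1/4$. □

We will check the divergence condition through

$$\mathrm{KL}\big(\mathrm{Ber}(a),\mathrm{Ber}(b)\big)\le\frac{(a-b)^2}{b(1-b)}\le\frac2{N^2}\qquad\text{if }a,b\in[\tfrac14,\tfrac34],\ |a-b|\le\tfrac1{2N}.\tag{3}$$

We also use the parity functions $\psi_e(\mathcal S)=(-1)^{|\mathcal S\cap e|}$. They are orthonormal when $\mathcal S$ is a uniform subset of a ground set containing the sets $e$, and

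$$\mathbb I\{\mathcal S\cap e\ne\emptyset\}=1-2^{-|e|}\sum_{e'\subseteq e}\psi_{e'}(\mathcal S).\tag{4}$$

### C.2. Proof of Theorem 6

**Construction.** Let $N=\lceil2\sqrt m\rceil$ and $t=\lceil\log_2(28dK^2)\rceil$. For small $c$, we can partition $\mathcal V$ into sets $A,J,T$ with $|A|,|J|\ge d/3$ and $|T|=t$, and choose distinct triples $e_1,\dots,e_N\subsetneq A$.

Given $\theta\in\{0,1\}^N$, let the random set $W$ equal $A$ with probability $1/4$, equal $e_k$ with probability $\theta_k/(2N)$, and be empty otherwise. Let $U$ be an independent uniform subset of $T$. The random graph consists of all edges from $W$ to $J$ and all edges from $U$ to $\mathcal V$.

The source set is a uniform subset of $A$ or a uniform subset of $T$, each with probability $1/2$. Let $q_j$ be the average of $p_j$ over all $\theta$. Under this average, $W$ equals $A$, $e_k$ and $\emptyset$ with probabilities $1/4$, $1/(4N)$ and $1/2$. Hence $p_j\le2q_j$ for every $\theta$.

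**Risk.** If $\mathcal S\subseteq T$, the influenced set is $\mathcal V$ when $\mathcal S$ meets $U$ and is $\mathcal S$ otherwise, so it carries no information about $\theta$. If $\emptyset\ne\mathcal S\subseteq A$, the influenced set is $\mathcal S\cup J$ when $\mathcal S$ meets $W$ and is $\mathcal S$ otherwise. The first outcome has probability in $[1/4,3/4]$, and flipping one bit of $\theta$ changes this probability by at most $1/(2N)$. By (3), Lemma 9 applies to the cascades, with $\omega$ the features.

Restrict $\sigma$ and $\widehat\sigma$ to subsets of $A$. By (4), the coefficient of $\psi_{e_k}$ in $\sigma$ is $\beta_k-|J|\theta_k/(16N)$, where $\beta_k$ does not depend on $\theta$. Define $\widehat\theta_k$ by writing the corresponding coefficient of $\widehat\sigma$ as $\beta_k-|J|\widehat\theta_k/(16N)$. Bessel's inequality gives

$$\|\widehat\sigma-\sigma\|^2\ge\frac12\Big(\frac{|J|}{16N}\Big)^2\frac H4 .$$

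So for some $\theta$, with probability at least $1/7$ over the features, the risk is at least $2^{-14}|J|^2/N\ge2^{-19}d^2/\sqrt m$.

**Conditioning.** Identify each feature with its support. A feature of node $j$ meets $T$ in $U$, or in $U\cup\{j\}$ if $j\in T$. This trace takes any given value with probability at most $2^{1-t}$. Hence, except with probability $dK^22^{1-t}\le1/14$, every node has $K$ distinct nonempty traces.

On that event, fix a node with traces $U_1,\dots,U_K$. For $\mathcal S,X\subseteq T$, let $D_{\mathcal S,X}=\mathbb I\{\mathcal S\cap X=\emptyset\}$. The matrix $D$ is the $t$-th tensor power of $\left(\begin{smallmatrix}1&1\\1&0\end{smallmatrix}\right)$, whose singular values both exceed $1/2$. On subsets of $T$, the combination of basis functions with weights $w$ equals $Dv$, where $v_\emptyset=\sum_kw_k$, $v_{U_k}=-w_k$, and all other entries vanish. Its squared norm under $p_\chi$ is therefore at least

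$$\tfrac12\,2^{-t}|Dv|_2^2\ge2^{-3t-1}|w|_2^2 .$$

Thus $\Lambda\ge4^{-t}\ge(56dK^2)^{-2}$. Both conclusions hold with probability at least $1/7-1/14$. □

### C.3. Proof of Proposition 7

Let $s=\lceil(4m)^{1/4}\rceil$ and $N=s^2$. Take disjoint node sets $A,B$ of size $s$ and one further node $o$. Let $J$ be the set of remaining nodes, and fix $h\in J$. For $\theta\in\{0,1\}^{A\times B}$, use the following edge weights, where $a\in A$, $b\in B$ and $j\in J\setminus\{h\}$:

| Edge | $b\to a$ | $a\to h$ | $o\to h$ | $h\to j$ |
|---|---|---|---|---|
| Weight | $\theta_{ab}/s$ | $1/(2s)$ | $1/4$ | $1$ |

In the linear threshold model, each node keeps at most one incoming edge, with probabilities equal to the weights. The source set consists of $o$ and a uniform subset of $A\cup B$.

Let $q_j$ be the average of $p_j$ over $\theta$. A backward path visits at most one node of $A$. Under the average, that node picks each $b$ with probability $1/(2s)$ and no parent with probability $1/2$. Hence $p_j\le2q_j$.

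All nodes of $J$ share one label $y$. Given $\mathcal S$, its mean lies in $[1/4,3/4]$ and moves by at most $1/(2N)$ when one bit of $\theta$ is flipped. INFLULEARNER computes $\sum_{j\in J}\widehat f_j$ from the features and the pairs $(\mathcal S_i,y_i)$ alone. By (3), Lemma 9 applies to these pairs.

By (4), the coefficient of $\psi_{\{a,b\}}$ in $\sum_{j\in J}f_j$ is $-|J|\theta_{ab}/(8N)$. Define $\widehat\theta$ by writing the corresponding coefficient of $\sum_{j\in J}\widehat f_j$ as $-|J|\widehat\theta_{ab}/(8N)$.

For a function $g$, let $\rho(g)$ be the sum of the absolute values of these $N$ coefficients. By (4), $\rho(f_j)$ and $\rho(\widehat f_j)$ are at most $1/4$ for $j\in A$, and both vanish for $j\in B\cup\{o\}$. The Cauchy–Schwarz, Bessel and triangle inequalities give

$$\sqrt N\,\|\widehat\sigma-\sigma\|\ \ge\ \rho(\widehat\sigma-\sigma)\ \ge\ \frac{|J|H}{16N}-\frac s2 .$$

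On the event of Lemma 9, the right side has expectation at least $|J|/128-s/2$, which is at least $d/256$ when $c$ is small. By Jensen's inequality, the risk is at least $(d/256)^2/N\ge cd^2/\sqrt m$. □

### C.4. Proof of Proposition 8

Let $s=\lceil\log_2n\rceil$. Take a set $B$ of $2s$ nodes, distinct $s$-element subsets $X_1,\dots,X_n$ of $B$, and a node $a\notin B$. The remaining nodes form a set $J$, with $|J|\ge d/2$ when $c$ is small. The source set is uniform on $\{a\},X_1,\dots,X_n$.

The random graph consists of all edges from $W$ to $J$, where $W=B\cup\{a\}$ with probability $1/2$ and $W=B\setminus X_k$ with probability $1/(2n)$ for each $k$. With the stated probability, all $n+1$ possible features appear at every node of $J$. Assume that they do.

Fix $j\in J$, and let $u_k$ be the total weight on the features corresponding to $B\setminus X_k$. The set $X_k$ misses $B\setminus X_l$ only when $k=l$. So the model's probability that $j$ is *not* influenced is

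$$x=\lambda+(1-2\lambda)\sum_ku_k\ \text{ at }\{a\},\qquad v_k=\lambda+(1-2\lambda)u_k\ \text{ at }X_k .$$

The true values are $1/2$ and $1/(2n)$.

The expected log-likelihood is strictly concave and symmetric in $(u_k)$, so its unique maximizer has all $u_k$ equal. Along this diagonal, write $v$ for the common value of $v_k$. The derivative is then a positive multiple of

$$\frac{1/2-x}{x(1-x)}+\frac{1/(2n)-v}{v(1-v)} .$$

The second term is at most $-1/2$ because $v\ge\lambda\ge1/n$. The first is at most $5/12$ when $x\ge2/5$. Since the diagonal starts at $x=\lambda<2/5$, the maximizer has $x<2/5$.

The observations take finitely many values and the log-likelihoods are bounded. Hence the normalized empirical log-likelihood converges uniformly to its expectation, almost surely, and the fitted $(u_k)$ converge to this maximizer. In the limit, every node of $J$ overestimates $f_j(\{a\})$ by more than $1/10$.

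At the same source set, each node of $B$ has error $+\lambda$ and node $a$ has error $-\lambda$, so their total error is nonnegative. By Fatou's lemma, the lower limit of the risk is at least $|J|^2/(100(n+1))\ge d^2\lambda/600$. □
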